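\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm,bm}
\newtheorem{theo}{Theorem}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\AAut}{A\text{-}Aut}

\begin{document}
\title{The Affine Automorphism Group of Decreasing Polar Codes by Counting Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Automorphism ensemble decoders for polar codes usually draw their permutations from the affine group. For decreasing monomial codes, Li \emph{et al.} proved that the affine automorphisms form exactly a block lower-triangular affine (BLTA) group. In this paper, we derive their theorem from a single dimension count. Let $d_i$ be the number of information monomials that contain $x_i$. We show that if the matrix of an affine automorphism of a binary monomial code has a one in position $(i,j)$, then $d_i\le d_j$. For a decreasing code, this inequality is precisely the BLTA condition. The proof is self-contained, and the count uses no minors, no matrix decompositions and no previously known automorphisms.
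\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} achieve the capacity of symmetric binary-input memoryless channels under successive cancellation (SC) decoding. At short lengths, one way to improve on SC decoding is to decode several permuted copies of the received word in parallel and keep the best result \cite{ae,geiselhart,pillet}. The natural permutations to use are automorphisms of the code, so one would like to know all of them, or at least all the affine ones.

Bardet \emph{et al.} \cite{bardet} described polar codes as decreasing monomial codes and showed that such codes are invariant under the lower-triangular affine (LTA) group. Geiselhart \emph{et al.} \cite{geiselhart} enlarged LTA to the BLTA group and conjectured that there are no other affine automorphisms. Li \emph{et al.} \cite{li} proved this conjecture. They multiply a given automorphism by LTA matrices so as to grow a nonzero minor, in an induction with three cases. Bioglio \emph{et al.} \cite{bioglio} gave another proof, which works with elementary transformations and the structure of the BLTA group. The result also follows from LTA invariance and the classical theorem that a subgroup of the general linear group containing all invertible lower-triangular matrices is a block lower-triangular group. That theorem belongs to the theory of Tits systems and rests on the Bruhat decomposition \cite[Ch.~IV, \S 2]{bourbaki}.

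In this paper, we examine one entry of one automorphism and never multiply it by another. The idea is that a nonzero multiple of an affine function must depend on every variable of that function. A dimension count turns this into an inequality between the numbers of information monomials containing two given variables. These numbers are the dimensions of the partial derivative codes, which Ivanov and Urbanke used to measure symmetry \cite{iu1} and later combined with the theorem of \cite{li} to restrict the block sizes of polar codes \cite{iu2}. We show that they prove the theorem itself.

Section II fixes the terminology. Section III contains the proof, which relies on none of the results above, and Section IV concludes.

\section{Background}

\subsection{Polar Codes as Monomial Codes}
Label the positions of a binary word of length $N=2^n$ by the points $X=(x_0,\dots,x_{n-1})^T$ of $\F^n$. A word is then a function $\F^n\to\F$, and $x_i^2=x_i$. The set $\mathcal M_n$ of the $2^n$ squarefree monomials in $x_0,\dots,x_{n-1}$ is a basis of the space of these functions.

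The \emph{monomial code} $C(M)$ with information set $M\subseteq\mathcal M_n$ is the linear span of $M$, so its dimension is $|M|$. With a suitable labelling, the rows of $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$ are the elements of $\mathcal M_n$. Polar codes and Reed-Muller (RM) codes are therefore monomial codes \cite{bardet}.

\subsection{Decreasing Monomial Codes}
With indices in increasing order, put $x_{i_1}\cdots x_{i_r}\preceq x_{j_1}\cdots x_{j_r}$ if $i_k\le j_k$ for all $k$. More generally, put $g\preceq f$ if $g\preceq f^*$ for some divisor $f^*$ of $f$ with the same degree as $g$. The code $C(M)$ is \emph{decreasing} if $f\in M$ and $g\preceq f$ imply $g\in M$. We need two instances of this property, for a monomial $g$:
\begin{itemize}
\item[(D1)] If $x_i\nmid g$ and $x_ig\in M$, then $g\in M$.
\item[(D2)] If $i<j$, $x_i\nmid g$, $x_j\nmid g$ and $x_jg\in M$, then $x_ig\in M$.
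\end{itemize}

\subsection{Affine Automorphisms of Monomial Codes}
The affine group $GA(n)$ consists of the maps
$$X\longmapsto Y=\bm AX+\bm b,\qquad y_i=\sum_{j=0}^{n-1}a_{i,j}x_j+b_i,$$
where $\bm A$ is an invertible binary matrix and $\bm b\in\F^n$. The \emph{affine automorphism group} $\AAut(M)$ is the subgroup of those $(\bm A,\bm b)$ for which $f(\bm AX+\bm b)\in C(M)$ whenever $f\in C(M)$. The permutations of the variables that map $M$ onto itself form a subgroup $Stab(M)$ of $\AAut(M)$.

Divide $\{0,\dots,n-1\}$ into consecutive intervals, called \emph{blocks}, of lengths $s=(s_1,\dots,s_l)$. The group $BLTA(s,n)$ consists of all $(\bm A,\bm b)\in GA(n)$ such that $a_{i,j}=0$ whenever $j$ lies in a later block than $i$. For a decreasing code, the blocks are chosen in \cite{geiselhart} so that $Stab(M)$ is the group of all permutations preserving each block. The existence of such blocks will come out of our proof.

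\section{Analysis on Affine Automorphisms of Monomial Codes}

\subsection{Notations and Definitions}
For $0\le i\le n-1$, let
$$M_i=\{f\in M:\ x_i\mid f\},\qquad d_i=|M_i|.$$
Thus $C(M_i)$ is a subcode of $C(M)$ of dimension $d_i$, and each of its words is a multiple of $x_i$. We write $\bm e_j$ for the $j$-th unit vector and $(i,j)$ for the transposition of $x_i$ and $x_j$.

\subsection{Analysis on Automorphisms}
We state the theorem of \cite{li} together with an explicit description of the blocks.

\begin{theo}\label{main}
Let $C(M)$ be a decreasing monomial code of length $2^n$. Then $d_0\ge d_1\ge\dots\ge d_{n-1}$. Take as blocks the maximal intervals on which $d_i$ is constant, and let $s$ list their lengths. Then $Stab(M)$ is the group of all permutations preserving each block, and
$$\AAut(M)=BLTA(s,n).$$
In particular, if some $(\bm A,\bm b)\in\AAut(M)$ has $a_{i,j}=1$ with $i<j$, then $(i,j)\in\AAut(M)$.
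\end{theo}

The completeness of BLTA comes from the following inequality, in which the code need not be decreasing.

\begin{theo}\label{count}
Let $M\subseteq\mathcal M_n$ be arbitrary and let $(\bm A,\bm b)\in\AAut(M)$. If $d_i>d_j$, then $a_{i,j}=0$.
\end{theo}

\begin{proof}[Proof that \textbf{Theorem \ref{count}} implies \textbf{Theorem \ref{main}}]
\mbox{}

\emph{The blocks.} Let $i<j$. By (D2), the transposition $(i,j)$ maps $M_j\setminus M_i$ injectively into $M_i\setminus M_j$, so $d_i\ge d_j$. If $d_i=d_j$, these two sets have the same size, so $(i,j)$ interchanges them. It fixes every other monomial of $M$, and hence lies in $Stab(M)$. Such transpositions generate all permutations preserving each block. Conversely, any $\pi\in Stab(M)$ maps $M_i$ onto $M_{\pi(i)}$, so it preserves each block.

\emph{Completeness.} The index $j$ lies in a later block than $i$ exactly when $d_i>d_j$. So Theorem~\ref{count} says that
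$$\AAut(M)\subseteq BLTA(s,n).$$
Also, if an affine automorphism has $a_{i,j}=1$ with $i<j$, then $d_i=d_j$, and so $(i,j)\in Stab(M)$.

\emph{The reverse inclusion.} This part is due to \cite{geiselhart}. We check it on elementary transformations, as is done for LTA in \cite{bioglio}. Let $(\bm A,\bm b)\in BLTA(s,n)$. Row additions within each block reduce the diagonal blocks of $\bm A$, which are invertible, to identity matrices. (Over $\F$, a row exchange is three additions.) Adding rows to later rows then clears the remaining entries. So $BLTA(s,n)$ is generated by the substitutions
$$x_i\mapsto x_i+1\qquad\text{and}\qquad x_i\mapsto x_i+x_j,$$
where $j\ne i$, and $j$ is smaller than $i$ or in the same block as $i$.

These substitutions fix the monomials without $x_i$. They send $f=x_ig\in M$, where $x_i\nmid g$, to $f+g$ and $f+x_jg$ respectively. We have $g\in M$ by (D1). If $x_j\mid g$, then $x_jg=g\in M$. Otherwise $x_jg\in M$ follows from (D2) when $j<i$, and from $(i,j)\in Stab(M)$ when $i$ and $j$ share a block. Hence every generator is an automorphism.
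\end{proof}

It remains to carry out the count.

\begin{proof}[Proof of \textbf{Theorem \ref{count}}]
For $f\in C(M_i)$, the word
$$h(X)=f(\bm AX+\bm b)$$
is a linear combination of monomials of $M$, only $d_j$ of which contain $x_j$. Requiring their coefficients to vanish imposes $d_j$ homogeneous linear conditions on $f$. Since $\dim C(M_i)=d_i>d_j$, there is an $f\ne0$ for which $h$ does not depend on $x_j$.

As $\bm A$ is invertible, $h\neq 0$. So there is a point $P\in\F^n$ with
$$h(P)=h(P+\bm e_j)=1.$$
But $f$ is a multiple of $x_i$, so $h$ is a multiple of $y_i$. Therefore $y_i$ equals $1$ at both points, and
\[a_{i,j}=y_i(P+\bm e_j)+y_i(P)=0.\qedhere\]
\end{proof}

\subsection{Examples and Remarks}
For $n=4$, the decreasing set
$$M=\{1,x_0,x_1,x_2,x_3,x_0x_1,x_0x_2\}$$
has $(d_0,d_1,d_2,d_3)=(3,2,2,1)$. Its affine automorphism group is therefore $BLTA((1,2,1),4)$.

For an arbitrary monomial code, we may renumber the variables so that $d_0\ge\dots\ge d_{n-1}$ and define $s$ as in Theorem~\ref{main}. Theorem~\ref{count} still gives $\AAut(M)\subseteq BLTA(s,n)$, even when the code is not LTA-invariant. Equality can then fail. For $M=\{1,x_0,x_1,x_2,x_3,x_0x_1,x_2x_3\}$, every $d_i$ equals $2$, but $(1,2)$ is not an automorphism.

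The closest earlier idea is \cite[Lemma~1]{iu1}, on the derivatives $D_{\bm v}f(X)=f(X+\bm v)+f(X)$. For an affine automorphism, that lemma shows that the derivative codes in the directions $\bm e_j$ and $\bm v=\bm A\bm e_j$ are equivalent, so both have dimension $d_j$. In this language, what our proof adds is that $D_{\bm v}$ is injective on $C(M_i)$ whenever $v_i=1$.

\section{Conclusion}
We have shown that an affine automorphism of a binary monomial code cannot replace a variable by an expression involving a variable that occurs less often in the information set. For decreasing monomial codes, which include decreasing polar codes and RM codes, this is the statement that BLTA contains every affine automorphism. The same occurrence counts give the block sizes. As in \cite{li}, automorphisms that are not affine lie outside the scope of the result.

\end{document}
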